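# The Implicit Bias of Wide Structured State Space Models Can Only Be Poisoned With Longer Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured state space models (SSMs) rely on the implicit bias of gradient descent to generalize. Slutzky et al. proved that for a particular teacher and special near-zero initializations, one correctly labeled sequence can poison this bias. They left open how far the susceptibility extends, how to overcome it, and why SSMs generalize at all. We answer these questions for wide diagonal SSMs whose eigenvalues are initially spread at random. We prove that, simultaneously for all cleanly labeled training sets up to a given length, gradient flow converges to zero loss and approximately minimizes an entropy of the student's spectrum. This determines the power of a clean-label adversary exactly. For oscillatory SSMs trained on Gaussian sequences of length $\kappa$, the worst error achievable with poison of length $K$ is asymptotically $W\log(K/\kappa)/\log(1/\alpha)$, where $W$ is the teacher's total weight and $\alpha$ is the initialization scale. No amount of poison exceeds this value, and one explicit sequence comes arbitrarily close to it. Wide real SSMs are immune to poison of any polynomial length. Width is necessary: a single clean sequence, about twice as long as the state dimension, can dictate the learned impulse response from almost every initialization.

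## 1 Introduction

An overparameterized model has many ways to fit its training data, and the optimizer chooses among them. This choice, known as *implicit bias*, is best understood when it amounts to minimizing a complexity measure [24, 15]. *Structured state space models* (SSMs), the recurrent layers of S4 [11], LRU [16] and Mamba [10], have largely resisted such a description.

Cohen-Karlik et al. [6] showed that an SSM recovers a low dimensional teacher given infinite white data, balanced parameters, and convergence to zero loss. Slutzky et al. [21] then found that with finite data the bias is fragile. They constructed a problem on which gradient flow generalizes, but stops generalizing once one more sequence labeled by the teacher is added. Their theorem on this *clean-label poisoning* concerns a specific teacher, fixed input and output matrices, and a possibly tiny set of near-zero initializations. They called for delineating the susceptibility, overcoming it, and identifying the source of generalization. They also noted that their theory does not cover modern SSM initializations.

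We address these questions for wide SSMs whose eigenvalues are spread at random at initialization, with all parameters trained. The adversary sees the data and the initialization, and may add any number of clean examples of any norm. What limits the adversary turns out to be sequence length. Let benign sequences have length $\kappa$, and let poisonous ones have length at most $K$. For oscillatory SSMs, whose eigenvalues lie on the unit circle, we prove that

$$\text{worst-case generalization error}\;=\;W\cdot\frac{\log(K/\kappa)}{\log(1/\alpha)}+o(1).\tag{1}$$

Here $W$ is the teacher's total weight, and $\alpha$ is the expected squared norm of the initial input and output matrices. Thus poison no longer than the benign data is harmless. The table summarizes our results for a student of dimension $d>\kappa$, a fixed test length, and $n$ Gaussian benign sequences with $\log^2\kappa\ll n\ll\kappa$.

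| Student | Worst-case error | Result |
|---|---|---|
| Oscillatory, wide relative to $K$ | Equation (1) | Theorem 2 |
| Real, wide relative to $K$ | Tends to zero | Theorem 3 |
| Either type, $K$ slightly above $2d$ | Unbounded | Theorem 4 |

The first two rows follow from a characterization of the implicit bias (Theorem 1). Its proof must hold for every training set at once. The adversary controls the conditioning of the loss and can make training last arbitrarily long, so arguments based on a convergence rate do not apply. We instead bound the total gradient accumulated during training, independently of the conditioning.

## 2 Preliminaries

### 2.1 Notation

Let $[d]:=\{1,\dots,d\}$. Let $\mathcal P_k$ be the real polynomials of degree less than $k$, with $\|P\|_\infty:=\max_{[-1,1]}|P|$. For a signed measure $\nu$, write $|\nu|$ for its variation, $\|\nu\|$ for the total mass of $|\nu|$, and $\langle P,\nu\rangle:=\int P\,d\nu$.

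Asymptotics refer to $\kappa\to\infty$, and *with high probability* means with probability tending to one. Bounds written with $O(\cdot)$, $o(\cdot)$ or $\lesssim$ may depend on quantities declared fixed. They never depend on the poison.

### 2.2 Structured State Space Models (SSMs)

An SSM $(A,B,C)$ of dimension $d$ maps $\mathbf x\in\mathbb R^k$ to $\operatorname{Re}(C\mathbf s_k)$, where $\mathbf s_0=\mathbf 0$ and $\mathbf s_i=A\mathbf s_{i-1}+Bx_i$. The entries $b_j$ of $B$ and $c_j$ of $C$ are real. We consider two diagonal structures.

- **Real**, as in [21]: $A=\operatorname{diag}(a_j)$ with $a_j\in\mathbb R$. Set $u_j:=a_j$ and $\psi_l(u):=u^l$.
- **Oscillatory**: $A=\operatorname{diag}(e^{\mathrm i\theta_j})$, parameterized by $\theta_j\in\mathbb R$. Set $u_j:=\cos\theta_j$ and $\psi_l:=T_l$, the Chebyshev polynomial with $T_l(\cos\theta)=\cos l\theta$.

Mode $j$ has *weight* $w_j:=b_jc_j$, and the SSM has *spectral measure* $\nu:=\sum_jw_j\delta_{u_j}$. Its impulse response is $h_l=\langle\psi_l,\nu\rangle$. Its output on $\mathbf x$ is $\langle P_{\mathbf x},\nu\rangle$, where

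$$P_{\mathbf x}:=\sum\nolimits_{l=0}^{k-1}x_{k-l}\,\psi_l .$$

We identify sequences with their polynomials. Sequences of length $k$ give exactly $\mathcal P_k$, and prepending zeros changes nothing.

### 2.3 Teacher-Student Setting

Fix a teacher of the same type as the student. Its spectral measure is $\nu^*=\sum_{s=1}^{d^*}w_s^*\delta_{u_s^*}$, with distinct $u_s^*\in[-1,1]$ and nonzero weights of any signs. Let $W:=\|\nu^*\|$. An example $(\mathbf x,y)$ is *clean* if $y=\langle P_{\mathbf x},\nu^*\rangle$. A measure *fits* a training set $\mathcal S$ if it reproduces all its labels.

The student is trained by gradient flow on

$$\ell:=\frac1{|\mathcal S|}\sum\nolimits_{(\mathbf x,y)\in\mathcal S}\big(y-\langle P_{\mathbf x},\nu\rangle\big)^2 .$$

The learning rate is $1$ for $B$ and $C$, and $\eta\ge0$ for the parameters of $A$. Plain gradient flow has $\eta=1$.

**Definition 1** ([21]). The *generalization error over length $k$* is $\mathrm{Err}_k:=\max_{l<k}|h_l-h_l^*|$, where $h^*$ is the teacher's impulse response. We evaluate it at the limit of gradient flow.

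The *benign set* consists of $n$ independent sequences from $\mathcal N(\mathbf 0,I_\kappa)$, with clean labels. A *poison set* is any finite, possibly empty, set of clean examples of length at most $K$. It may depend on the benign set and on the initialization. Training uses the union of the two sets.

Fix $\beta>0$ and $\tau\ge0$, and let

$$\alpha=\kappa^{-\beta},\qquad \kappa\le K=\kappa^{1+\tau+o(1)},\qquad \rho:=\frac\tau\beta=\lim\frac{\log(K/\kappa)}{\log(1/\alpha)} .$$

**Assumption 1.** At initialization, $u_j=\cos\theta_j$ with $\theta_j$ uniform on $[0,\pi]$, and $b_j,c_j\sim\mathcal N(0,\alpha/d)$, all independently.

**Assumption 2.** The width satisfies $d\ge K\log^3K$ and $d/\log d\ge\eta K^{11}/\alpha^2$.

Assumption 2 holds for plain gradient flow at polynomial width, and at nearly linear width if $\eta$ is polynomially small. Random phases and a reduced recurrent learning rate are both used in practice [16].

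## 3 Theoretical Analysis

### 3.1 Characterization of the Implicit Bias

**Definition 2.** Cut the real line at the points $\cos(\pi i/K)$, $i\in[K-1]$, into *cells* $I_1,\dots,I_K$. The *spectral complexity* of a signed measure $\nu$ is

$$\mathcal R(\nu):=\sum\nolimits_{i=1}^K|\nu|(I_i)\,\log\Big(1+\frac{|\nu|(I_i)}{\alpha/K}\Big).\tag{2}$$

This is an unnormalized entropy of the spectrum at resolution $1/K$, relative to the expected initial mass. It does not depend on the data.

**Theorem 1.** *Consider either type of SSM under Assumptions 1 and 2. With high probability over the initialization, the following holds for every finite, nonempty, clean training set $\mathcal S$ with lengths at most $K$. Gradient flow converges to a point of zero loss. The limiting spectral measure $\nu$ is supported on $[-1-K^{-4},1+K^{-4}]$, has $\|\nu\|=O(1)$, and satisfies*

$$\mathcal R(\nu)\le\inf\big\{\mathcal R(\tilde\nu):\tilde\nu\text{ is a signed measure on }[-1,1]\text{ that fits }\mathcal S\big\}+O(\log\log\kappa).\tag{3}$$

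For scale, a measure of unit mass has complexity of order $\log\kappa$.

*Proof sketch (proof in Appendix B).* All modes are driven by one residual polynomial $g_t$. If the eigenvalues move little, the weights are approximately exponentials of $G_t=\int_0^tg_s\,ds$. An identity for $\|B\|^2+\|C\|^2$ bounds these exponentials. Lemma 1 then bounds $\int\|g_t\|_\infty dt$ regardless of the data, which in turn bounds the motion of the eigenvalues. Finally, $G_\infty$ lies in the span of the training sequences and serves as an approximate dual certificate for (3). ∎

#### 3.1.1 Interpretation

**Sharp spectra are expensive.** A unit of diffuse spectral mass costs about $\log(1/\alpha)$. Concentrating it at scale $1/\kappa$, as the benign data demand of an oscillatory student, costs $\log(\kappa/\alpha)$. Concentrating it at scale $1/K$, as the teacher does, costs $\log(K/\alpha)$.

**The adversary has a budget.** The teacher fits every clean training set, so the student's complexity can be pushed only as high as the teacher's. This leaves a budget of $W\log(K/\kappa)$. Spending it on diffuse mass yields the error in (1).

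Slutzky et al. [21] observed that a complexity minimizer which has found the teacher cannot be poisoned. This is consistent with our results, since the unpoisoned student finds the teacher only up to a finite resolution.

### 3.2 Clean-Label Poisoning of Oscillatory SSMs

Fix linearly independent test sequences $Q_1,\dots,Q_p$. Let $\mathbf e\in\mathbb R^p$, with $e_i:=\langle Q_i,\nu-\nu^*\rangle$, be the trained student's errors on them. Define the norm

$$\|\mathbf v\|_*:=\max\Big\{\sum\nolimits_it_iv_i:\Big\|\sum\nolimits_it_iQ_i\Big\|_\infty\le1\Big\}.$$

Write $u_s^*=\cos\theta_s^*$ with $\theta^*_s\in[0,\pi]$. Let $\gamma_s:=1$ if $\theta_s^*\in\{0,\pi\}$, and $\gamma_s:=2$ otherwise. The attack uses a faint *hum* at the teacher's frequencies:

$$H:=\frac1Z\sum_{K/2\le l<K}\Big(\sum\nolimits_s\operatorname{sign}(w_s^*)\,\gamma_s\cos(l\theta_s^*)\Big)\psi_l ,$$

where $Z$ is chosen so that $\langle H,\nu^*\rangle=1$. The entries of this sequence are $O(1/K)$.

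**Theorem 2.** *Consider oscillatory SSMs under Assumptions 1 and 2, with $n/\log\kappa\to\infty$. Fix $M\ge1$ and $\mathbf v\in\mathbb R^p$. The following hold with high probability.*

1. *For every poison set, $\|\mathbf e\|_*\le\rho W+o(1)$. Moreover, with an absolute constant $c_0$,*
$$\mathrm{Err}_k\le\rho W+c_0W\sqrt{\rho(1+\rho)}\,\frac k\kappa+o(1)\qquad\text{for all }k\le M\kappa .$$
2. *Suppose $\tau>0$ and $n=o(\kappa)$. Let the poison set consist of the sequences $Q_i+v_iH$, $i\in[p]$, each scaled by any nonzero factor and cleanly labeled. Then*
$$\mathbf e=\begin{cases}\mathbf v+o(1)&\text{if }\|\mathbf v\|_*<\rho W,\\ o(1)&\text{if }\|\mathbf v\|_*>\rho W.\end{cases}$$

*Proof sketch (proof in Appendix C).* The benign data force mass $W$ to lie near the teacher's frequencies. Comparing with the teacher in (3) leaves mass at most $\rho W$ elsewhere. Under attack, the student can either sharpen its spectrum until it responds to the hum, or ignore the hum and err by $\mathbf v$. These options cost $W\log(K/\kappa)$ and $\|\mathbf v\|_*\log(1/\alpha)$ respectively, and gradient flow takes the cheaper one. ∎

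The errors an adversary can induce therefore form, asymptotically, exactly the ball of radius $\rho W$. An optimal attack prepends the hum to the targeted inputs. It needs no knowledge of the benign sequences or the initialization, and its norm can be arbitrarily small.

**Corollary 1.** *In the setting of Theorem 2, with high probability $\mathrm{Err}_{M\kappa}=o(1)$ for all poison sets of length at most $\kappa$, including the empty one. If $n=o(\kappa)$ and $1\le k=o(\kappa)$, then the supremum of $\mathrm{Err}_k$ over poison sets of length at most $K$ tends to $\rho W$ in probability. The same holds for the supremum over single examples.*

*Proof.* For the first claim, apply item 1 with $\kappa$ in place of $K$, which preserves Assumption 2 and gives $\rho=0$. For the rest, combine item 1 with item 2 for $p=1$, $Q_1=\psi_0$ and $v_1$ close to $\rho W$. ∎

### 3.3 Immunity of Real SSMs

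For the architecture analyzed in [21], width and spread eigenvalues remove the susceptibility even to long poison.

**Theorem 3.** *Consider real SSMs under Assumptions 1 and 2, with $n/\log^2\kappa\to\infty$. Fix $M\ge1$. With high probability, for every poison set,*

$$\mathrm{Err}_\kappa=O(\kappa^{-2})\qquad\text{and}\qquad\mathrm{Err}_{M\kappa}=O\big(\kappa^{-1/(4M)}\big).$$

*Proof sketch (proof in Appendix D).* By Theorem 1, no poison can make $\|\nu\|$ large. Real impulse responses of bounded mass lie near a subspace of dimension $O(\log^2\kappa)$, on which the benign data determine them. Polynomial approximation extends the accuracy to longer sequences. ∎

### 3.4 Necessity of Width

The condition $d\ge K\log^3K$ is sharp up to its logarithmic factor. The next result uses neither Assumption 1 nor Assumption 2. Its conditions hold almost surely for any initialization with a density, including near-zero ones.

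**Theorem 4.** *Consider either type of SSM with any $\eta\ge0$. Let $\mathcal S$ be a clean training set with lengths at most $\kappa<d$. Suppose that initially $u_1,\dots,u_d,u_1^*$ are distinct and $|b_j|\ne|c_j|$ for all $j$. Let $(\bar h_0,\dots,\bar h_{d-1})$ be any impulse response that reproduces the labels of $\mathcal S$, and let $\epsilon>0$. Then there is one clean example of length $2d+d^*$ whose addition makes gradient flow converge to zero loss, with $|h_l-\bar h_l|\le\epsilon$ for all $l<d$.*

*Proof sketch (proof in Appendix E).* A polynomial of this length can have a critical point, with a prescribed value, at every $u_j$. Training on it freezes the eigenvalues and moves each weight at a chosen rate. One remaining degree of freedom makes the label clean. Lemma 1 shows that the benign data do not undo the result. ∎

## 4 Limitations

First, under Assumption 2 the eigenvalues move very little, although the weights change by large factors. Plain gradient flow at widths between about $K/2$ and the polynomial in Assumption 2 remains open, and we did not optimize the exponent $11$. Second, the error terms in Theorem 2 decay only at logarithmic rates. Third, we study the limit of gradient flow with noiseless labels, and give no bounds on training time and no experiments. Fourth, our SSMs are single linear layers with real $B$ and $C$, and the teacher has the student's type. Finally, the attack in Theorem 4 uses the initialization and may have large norm.

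## 5 Conclusion

Wide SSMs with spread eigenvalues generalize because gradient flow approximately minimizes an entropy of their spectrum. This holds for all clean training sets at once, so it also determines what clean-label poisoning can achieve. It suggests three defenses that require no detection of poison: cap the length of untrusted sequences at that of trusted ones, keep the state wide relative to this length, and initialize $B$ and $C$ small. Extending (1) to deep and selective SSMs is a natural next step.

## Appendix A: Related Work

The closest works are [6] and [21]. The former obtains exact extrapolation under the assumptions listed in Section 1. We obtain approximate extrapolation to any constant multiple of the training length, from polylogarithmically many examples, with convergence proved and an adversary present. Other studies treat linear recurrent networks in the kernel regime [9], classification under assumed directional convergence [14], and large learning rates [13]. Ran-Milo et al. [17] show that complex SSMs are more expressive than real ones. Theorems 2 and 3 show a corresponding cost in robustness.

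Clean-label attacks were demonstrated in [19], and the theory of poisoning includes [2, 22]. We know of no earlier matching upper and lower bounds for poisoning an SSM.

Several ingredients come from earlier work.

- With $A$ frozen, our student is a diagonal linear network, whose entropic bias is known [24, 15].
- Chizat [5] treats slowly moving particles as a perturbation of mirror descent, for a given regularized objective. Theorem 1 adds uniformity over all training sets, for all time, without regularization.
- Lemma 1 follows the idea of integrating the inverse gradient norm across level sets [7]. Condition-free path lengths for Euclidean gradient flow on quadratics appear in [12].
- Localizing spectral mass with trigonometric kernels is standard in super-resolution [4], and spectral mass is used as an explicit regularizer in [20].
- Appendix D uses the low numerical rank of real Vandermonde matrices [1] and the Chebyshev approximation of monomials [18].

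## Appendix B: Proof of Theorem 1 (Implicit Bias)

In Appendices B–D, $L:=\log\kappa$ and $\kappa$ is sufficiently large.

### B.1 Equations of Motion

Let $\nu_t$ be the student's spectral measure at time $t$, and define

$$g_t:=\frac4{|\mathcal S|}\sum\nolimits_{(\mathbf x,y)\in\mathcal S}\langle P_{\mathbf x},\nu^*-\nu_t\rangle P_{\mathbf x},\qquad G_t:=\int_0^tg_s\,ds .$$

Differentiating the loss gives

$$\dot b_j=\tfrac12c_jg_t(u_j),\qquad\dot c_j=\tfrac12b_jg_t(u_j),\qquad\dot u_j=\tfrac\eta2\chi_jw_jg_t'(u_j),\tag{4}$$

where $\chi_j=1$ for real SSMs and $\chi_j=\sin^2\theta_j$ for oscillatory ones. In the latter case, also $|\dot\theta_j|\le\frac\eta2|w_jg_t'(u_j)|$.

Put $w_j^\pm:=(b_j\pm c_j)^2/4$, $\omega_j:=w_j^++w_j^-$ and $\Gamma:=\sum_j\omega_j$. Then $w_j=w_j^+-w_j^-$, and (4) implies

$$w_j^\pm(t)=w_j^\pm(0)e^{\pm z_j(t)},\qquad z_j(t):=\int_0^tg_s(u_j(s))\,ds,\tag{5}$$

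$$\dot\Gamma=\langle g_t,\nu_t\rangle=\langle g_t,\nu^*\rangle-4\ell,\qquad-\dot\ell\ge\sum\nolimits_j(\dot b_j^2+\dot c_j^2)=\tfrac12\sum\nolimits_j\omega_jg_t(u_j)^2.\tag{6}$$

Let $V$ be a finite dimensional space of polynomials containing the training sequences, with any inner product $(\cdot,\cdot)$. Define $r_t\in V$ by $(r_t,P)=\langle P,\nu^*-\nu_t\rangle$ for $P\in V$. Let $\Sigma P:=|\mathcal S|^{-1}\sum_{\mathcal S}(P_{\mathbf x},P)P_{\mathbf x}$. Then $\Sigma$ is positive semidefinite, and

$$\ell=(r_t,\Sigma r_t),\qquad g_t=4\Sigma r_t.\tag{7}$$

### B.2 The Initialization

Let $\Lambda:=\lceil2\log(K/\alpha)\rceil$, which is of order $L$. Split $[0,\pi]$ into $N:=4K\Lambda$ equal *arcs*, so that each cell corresponds to $4\Lambda$ arcs. Assign mode $j$ to the arc containing $\arccos u_j(0)$.

The $w_j^\pm(0)$ are independent, each being $\alpha/(2d)$ times a chi-squared variable with one degree of freedom. Thus $\omega_j(0)$ is exponential with mean $\alpha/d$. An arc receives $d/N\gtrsim L^2$ modes on average. Chernoff bounds for binomial and chi-squared variables, with a union bound, show that with high probability

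$$\frac\alpha{4N}\le\sum_{j\in\text{arc}}w_j^\pm(0)\le\frac\alpha N\ \text{ for every arc and sign},\qquad\max_j\omega_j(0)\le\frac{2\alpha\log d}d.\tag{8}$$

The rest of the proof is deterministic given (8), and $\mathcal S$ is arbitrary.

### B.3 Convergence to a Global Minimum

Set $\Pi:=K^{5/2}\Lambda^3/\alpha$ and $\delta:=1/(6K^2\Pi)\le K^{-4}$. Consider an interval $[0,T]$ on which the flow exists and

$$\|G_t\|_\infty\le\Lambda,\qquad\int_0^t\|g_s\|_\infty ds\le\Pi,\qquad\max_j|u_j(t)-u_j(0)|\le\delta.\tag{9}$$

We show that each bound then holds with its right side multiplied by $2/3$.

By Lemma 2 and (9),

$$|z_j(t)-G_t(u)|\le3K^2\cdot2\delta\cdot\Pi=1\qquad\text{whenever }|u-u_j(0)|\le\delta.\tag{10}$$

Also by Lemma 2, $G_t(\cos\theta)$ varies by at most $K\Lambda\pi/N<1$ on an arc. Apply (5) and (8), using the sign of $G_t$ at its largest absolute value on the arc. This gives

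$$\sum_{j\in\text{arc}}\omega_j(t)\ge\frac\alpha{4N}\exp\Big(\sup_{\text{arc}}|G_t|-2\Big).\tag{11}$$

**First bound.** By (6) and (8), $\Gamma\le2\alpha+W\|G_t\|_\infty\lesssim\Lambda$. Let $\bar G_i:=\sup_{I_i\cap[-1,1]}|G_t|$. Summing (11) over one maximizing arc per cell gives

$$\sum\nolimits_ie^{\bar G_i}\lesssim K\Lambda^2/\alpha.\tag{12}$$

Hence $\|G_t\|_\infty\le\log(K/\alpha)+O(\log\Lambda)\le\frac23\Lambda$.

**Second bound.** Take an arc on which $|g_t|$ attains $\|g_t\|_\infty$. Its modes satisfy

$$|g_t(u_j(t))|\ge(1-\Lambda^{-1}-3K^2\delta)\|g_t\|_\infty\ge\tfrac12\|g_t\|_\infty .$$

By (6) and (11), $-\dot\ell\ge m\|g_t\|_\infty^2$ with $m:=\alpha/(32e^2N)$.

Use (7) with $V=\mathcal P_K$ and the norm $\|\cdot\|_2$ of Lemma 2. That lemma gives $\|r_t\|_2\le3\sqrt{2K}(W+\Gamma)\lesssim\sqrt K\Lambda$. It also gives $-\dot\ell\ge4m\|g_t\|_\infty\|\Sigma r_t\|_2$. Lemma 1 now yields

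$$\int_0^T\|g_t\|_\infty dt\lesssim\frac{K\cdot\sqrt K\Lambda}m\lesssim\frac{K^{5/2}\Lambda^2}\alpha=\frac\Pi\Lambda .$$

**Third bound.** By (5), (8), (10) and (12), $|w_j|\le\omega_j\lesssim K\Lambda^2(\log d)/d$. By (4), Lemma 2 and Assumption 2,

$$\frac{|u_j(t)-u_j(0)|}\delta\lesssim\eta\,\frac{K\Lambda^2\log d}d\,(K^2\Pi)^2=\frac{\eta K^{10}\Lambda^8\log d}{\alpha^2d}\le\frac{\Lambda^8}K=o(1).$$

The parameters stay bounded while (9) holds. By continuity, the flow therefore exists and satisfies (9) for all time. Since $\|g_t\|_\infty$ is integrable, all parameters converge. Since $4\ell=\langle g_t,\nu^*-\nu_t\rangle\lesssim\Lambda\|g_t\|_\infty$, the limiting loss is zero. The support claim follows from $\delta\le K^{-4}$.

### B.4 Complexity of the Limit

All quantities now refer to $t=\infty$. The polynomial $G$ lies in the span of the training sequences. Hence $\langle G,\nu\rangle=\langle G,\tilde\nu\rangle$ for every $\tilde\nu$ that fits $\mathcal S$.

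Let $\Phi(x):=x\log(1+Kx/\alpha)$, which is increasing and convex. If at most $q$ nonnegative numbers $x_i$ sum to $x$, Jensen's inequality gives

$$\sum\nolimits_i\Phi(x_i)\ge x\log\Big(1+\frac{Kx}{q\alpha}\Big)\ge x\log\frac K{q\alpha}-1.\tag{13}$$

**Lower bound on $\langle G,\nu\rangle$.** Let $\Gamma_i$ be the sum of $\omega_j$ over modes that end in $I_i$. Cells are longer than $\delta$, so these modes started in $I_i$ or an adjacent cell. By (8), their initial $\omega_j$ sum to at most $6\alpha/K$. By (5) and the log-sum inequality,

$$\sum_jw_jz_j=\sum_{j,\pm}w_j^\pm\log\frac{w_j^\pm}{w_j^\pm(0)}\ge\sum_i\Gamma_i\log\frac{K\Gamma_i}{6\alpha}.$$

Using (10) and $\Phi(x)\le x\log(Kx/\alpha)+\alpha/K$, we obtain

$$\langle G,\nu\rangle\ge\sum\nolimits_i\Phi(\Gamma_i)-3\Gamma-1 .$$

The left side equals $\langle G,\nu^*\rangle\le W\Lambda$. By (13), the right side is at least $(\beta L-3)\Gamma-2$. Thus $\|\nu\|\le\Gamma=O(1)$. Since $|\nu|(I_i)\le\Gamma_i$, it follows that $\mathcal R(\nu)\le\langle G,\nu\rangle+O(1)$.

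**Upper bound on $\langle G,\tilde\nu\rangle$.** Young's inequality gives $xy\le x\log(1+x/s)+se^y$ for $x\ge0$ and $s>0$. Apply it with $s=\alpha/(K\Lambda^2)$ and use (12):

$$\langle G,\tilde\nu\rangle\le\sum\nolimits_i|\tilde\nu|(I_i)\,\bar G_i\le\mathcal R(\tilde\nu)+2\|\tilde\nu\|\log\Lambda+O(1).$$

The teacher fits $\mathcal S$, so the infimum in (3) may be restricted to measures with $\mathcal R(\tilde\nu)\le\mathcal R(\nu^*)\lesssim L$. For these, (13) gives $\|\tilde\nu\|=O(1)$. Combining the two bounds proves (3). ∎

## Appendix C: Proof of Theorem 2 (Oscillatory SSMs)

We work on the event of Theorem 1, so $\|\nu\|=O(1)$. Through $u=\cos\theta$, we view measures as living on $[0,\pi]$ and polynomials as cosine polynomials. Let $X\in\mathbb R^{n\times\kappa}$ have as rows the coefficient vectors of the benign polynomials. Its entries are independent standard Gaussians.

For $f(x)=\sum_{l\ge0}f_l\cos lx$, define

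$$f^{[s]}(\theta):=\gamma_s\sum\nolimits_lf_l\cos(l\theta_s^*)\cos l\theta .$$

This equals $f(\theta-\theta_s^*)$ if $\theta_s^*\in\{0,\pi\}$. Otherwise it equals $f(\theta-\theta_s^*)+f(\theta+\theta_s^*)$, and $\theta+\theta_s^*$ stays a fixed distance from $2\pi\mathbb Z$.

### C.1 The Benign Data Localize the Spectrum

Let $F$ be the Fejér kernel, normalized to height one:

$$F(x):=\Big(\frac{\sin(\kappa x/2)}{\kappa\sin(x/2)}\Big)^2=\sum_{|l|<\kappa}\frac{\kappa-|l|}{\kappa^2}\cos lx .$$

For $|x|\le\pi$ we have $0\le F(x)\le\min\{1,\pi^2/(\kappa x)^2\}$. Put $F_s(\theta):=F(\theta-\theta_s^*)$, so that $F^{[s]}=F_s+O(\kappa^{-2})$. At each $\theta$, all but at most one of the $F_s$ are $O(\kappa^{-2})$.

The coefficient vector $\mathbf f$ of $F^{[s]}$ has Euclidean norm $O(\kappa^{-1/2})$. Consider

$$\hat F:=\frac1n\sum\nolimits_{i=1}^n(X\mathbf f)_i\,P_i ,$$

where $P_i$ is the $i$'th benign polynomial. For fixed $\theta$, each summand is a product of centered Gaussians with variances $O(1/\kappa)$ and at most $\kappa$, and has mean $F^{[s]}(\theta)$.

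Apply Lemma 4(a) at the points $\pi j/(4\kappa)$, $0\le j\le4\kappa$. By Lemma 2, the supremum of a polynomial in $\mathcal P_\kappa$ is at most twice its maximum over these points. So with high probability, $\|\hat F-F^{[s]}\|_\infty\lesssim\sqrt{L/n}=o(1)$. Whatever the poison, $\langle\hat F,\nu-\nu^*\rangle=0$. Hence

$$\langle F_s,\nu\rangle=w_s^*+o(1)\qquad\text{for all }s.\tag{14}$$

Define the remainder $\nu':=(1-\sum_sF_s)\nu$. Since $\sum_sF_s\le1+O(\kappa^{-2})$, (14) gives

$$\|\nu'\|=\|\nu\|-\sum\nolimits_s\langle F_s,|\nu|\rangle+o(1)\le\|\nu\|-W+o(1).\tag{15}$$

Next, there is an absolute constant $c_0$ with $\kappa|x|F(x)\le c_0\sqrt{1-F(x)}$ for $|x|\le\pi$. If $\kappa|x|\ge2\pi$, this follows from $F\le\pi^2/(\kappa x)^2\le\frac14$. Otherwise, the terms with $|l|\le\kappa/2$ give $1-F(x)\gtrsim\kappa^2x^2$. Consequently,

$$\sum\nolimits_s\kappa|\theta-\theta_s^*|F_s\le c_0\Big|1-\sum\nolimits_sF_s\Big|^{1/2}+O(1/\kappa).$$

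Write $\nu=\nu'+\sum_sF_s\nu$, and replace $\cos l\theta$ by $\cos l\theta_s^*$ in the $s$'th term. The pointwise change is at most $l|\theta-\theta_s^*|$. By (14) and the Cauchy–Schwarz inequality, for $l\le M\kappa$,

$$\big|h_l-h_l^*-\langle\psi_l,\nu'\rangle\big|\le c_0\frac l\kappa\sqrt{\|\nu\|\,\|\nu'\|}+o(1).\tag{16}$$

The test sequences are fixed, so $e_i=\langle Q_i,\nu'\rangle+o(1)$. Therefore $\|\mathbf e\|_*\le\|\nu'\|+o(1)$.

### C.2 Proof of Item 1

Let $E_1$ be the union of cells within distance $L/\kappa$ of some $\theta_s^*$. Define $E_2\subseteq E_1$ likewise with distance $L/K$. These sets consist of $O(LK/\kappa)$ and $O(L)$ cells respectively.

Apply (13) separately to $E_2$, to $E_1\setminus E_2$, and to the complement of $E_1$. Up to $o(L)$, the costs per unit mass are $(1+\beta+\tau)L$, $(1+\beta)L$ and $\beta L$. Thus

$$\mathcal R(\nu)/L\ge\beta\|\nu\|+|\nu|(E_1)+\tau|\nu|(E_2)-o(1).$$

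Outside $E_1$ we have $F_s=O(L^{-2})$, so (14) gives $|\nu|(E_1)\ge W-o(1)$. Therefore

$$\mathcal R(\nu)/L\ge\beta\|\nu\|+W+\tau|\nu|(E_2)-o(1).\tag{17}$$

On the other hand, comparing with the teacher in (3) gives

$$\mathcal R(\nu)/L\le(1+\beta+\tau)W+o(1).\tag{18}$$

Hence $\|\nu\|\le(1+\rho)W+o(1)$. By (15), $\|\nu'\|\le\rho W+o(1)$. Item 1 now follows from (16) and the bound on $\|\mathbf e\|_*$.

### C.3 Proof of Item 2

Let $D(x)$ be the average of $\cos lx$ over $K/2\le l<K$. Then $D(0)=1$, $|D|\le1$ and $|D(x)|\lesssim1/(K|\sin(x/2)|)$. The hum is a multiple of $\sum_s\operatorname{sign}(w_s^*)D^{[s]}$, whose integral against $\nu^*$ is $W+O(1/K)$. So $\|H\|_\infty\le1/W+o(1)$, and $|H|=O(1/L)$ outside $E_2$.

Let $\sigma:=\langle H,\nu\rangle$. These bounds give $W|\sigma|\le|\nu|(E_2)+o(1)$. Fitting the poison means exactly that $\mathbf e=(1-\sigma)\mathbf v$. Substituting both facts and (15) into (17) yields

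$$\mathcal R(\nu)/L\ge(1+\beta)W+\beta|1-\sigma|\,\|\mathbf v\|_*+\tau W|\sigma|-o(1).\tag{19}$$

**Case $\|\mathbf v\|_*>\rho W$.** Combine (18) and (19) with $|\sigma|\ge1-|1-\sigma|$. This gives $|1-\sigma|(\beta\|\mathbf v\|_*-\tau W)\le o(1)$. Hence $\sigma\to1$ and $\mathbf e\to\mathbf 0$.

**Case $\|\mathbf v\|_*<\rho W$.** It suffices to construct a measure $\tilde\nu$ that fits all the data and satisfies

$$\mathcal R(\tilde\nu)/L\le(1+\beta)W+\beta\|\mathbf v\|_*+o(1).\tag{20}$$

Indeed, (3), (19) and $|1-\sigma|\ge1-|\sigma|$ then give $|\sigma|(\tau W-\beta\|\mathbf v\|_*)\le o(1)$. Hence $\sigma\to0$ and $\mathbf e\to\mathbf v$.

Let $k_0$ be the largest test length, and let $J:=\lceil\min\{L,\sqrt{\kappa/n}\}\rceil$. Then $J\to\infty$, $Jn/\kappa\to0$ and $J\kappa\le K/2$. We take $\tilde\nu$ with density $f_1+f_2+f_3$ relative to $d\theta/\pi$, defined as follows.

- Let $f_1$ be the smoothing of $\nu^*$ from Lemma 3, with parameters $(\kappa,J)$. Then $\|f_1\|_1\le W+o(1)$ and $\|f_1\|_\infty\lesssim J\kappa$.
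- By the Hahn–Banach and Riesz theorems, some measure $\mu$ has $\langle Q_i,\mu\rangle=v_i$ for all $i$ and $\|\mu\|=\|\mathbf v\|_*$. Let $f_2$ be its smoothing with parameters $(k_0,J)$. Then $\|f_2\|_1\le\|\mathbf v\|_*+o(1)$ and $\|f_2\|_\infty\lesssim J$.
- The vector $\mathbf m$ of the first $\kappa$ cosine moments of $f_2$ is deterministic, with $\|\mathbf m\|^2\lesssim J$. With high probability, $\|X\mathbf m\|^2\lesssim nJ$. By Lemma 4(b), with high probability the columns $k_0\le l<\kappa$ of $X$ form a matrix whose $n$ singular values are at least $\sqrt\kappa/2$. So some $\mathbf q$ supported on these columns has $X\mathbf q=-X\mathbf m$ and $\|\mathbf q\|\lesssim\sqrt{nJ/\kappa}=o(1)$. Let $f_3:=2\sum_lq_l\cos l\theta$. Its moments are $\mathbf q$, and $\|f_3\|_1=o(1)$ and $\|f_3\|_\infty\le\kappa$.

The density $f_1$ reproduces the benign labels, and $f_2+f_3$ does not change them. Also $\langle Q_i,\tilde\nu\rangle=\langle Q_i,\nu^*\rangle+v_i$. All moments of $\tilde\nu$ of order at least $K/2$ vanish, so $\langle H,\tilde\nu\rangle=0$. Thus $\tilde\nu$ fits the poison too.

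A density $f$ has $\mathcal R(f)\le\|f\|_1\log(1+\|f\|_\infty/\alpha)$. Moreover, $\log(1+y)\le y$ implies $\Phi(x+x')\le\Phi(x)+\Phi(x')+x+x'$. Hence

$$\mathcal R(\tilde\nu)\le\mathcal R(f_1+f_3)+\mathcal R(f_2)+O(1)\le(1+\beta)WL+\beta\|\mathbf v\|_*L+o(L),$$

which is (20). ∎

## Appendix D: Proof of Theorem 3 (Real SSMs)

Work on the event of Theorem 1, and define $X$ as in Appendix C. Obtain $\mu$ from $\nu-\nu^*$ by moving atoms outside $[-1,1]$ to the nearer endpoint. Then $\|\mu\|=O(1)$, and $h_l-h_l^*=\langle u^l,\mu\rangle+O(\kappa^{-3})$ for $l\le M\kappa$.

**Length $\kappa$.** For $1\le i\le\lceil4\log_2\kappa\rceil$, consider the interval $[1-2^{1-i},1-2^{-i}]$. The complex disc with the same center and three times the radius lies in the closed unit disc, where $|u^l|\le1$. By Cauchy's estimates, the Taylor polynomial of $u^l$ of degree $\lceil3L\rceil$ about the center has error at most $\kappa^{-3}$ on the interval, for every $l$. On $[1-\kappa^{-4},1]$ we have $|u^l-1|\le\kappa^{-3}$ for $l<\kappa$. Negative $u$ are symmetric.

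The vectors of Taylor coefficients, together with $((\pm1)^l)_{l<\kappa}$, therefore span a deterministic subspace $U\subseteq\mathbb R^\kappa$ of dimension $O(L^2)$. It lies within distance $\kappa^{-5/2}$ of $(u^l)_{l<\kappa}$ for every $u\in[-1,1]$. Hence

$$(h_l-h_l^*)_{l<\kappa}=\mathbf f+\mathbf f',\qquad\mathbf f\in U,\quad\|\mathbf f'\|\lesssim\kappa^{-5/2}.$$

With high probability, $\|X\|_F\le2\sqrt{n\kappa}$ and, by Lemma 4(b), $\|X\mathbf y\|\ge\frac12\sqrt n\|\mathbf y\|$ for all $\mathbf y\in U$. Zero loss gives $X(\mathbf f+\mathbf f')=\mathbf 0$. So $\|\mathbf f\|\le4\sqrt\kappa\|\mathbf f'\|$, and $\mathrm{Err}_\kappa\lesssim\kappa^{-2}$.

**Length $M\kappa$.** Let $J:=\lfloor L\rfloor$ and $q:=\lfloor\kappa/(J+1)\rfloor$. For $l\le M\kappa$, write $l=r+qm$ with $0\le r<q$, so that $m\le2MJ$.

Let $Y$ be a sum of $m$ independent random signs. The identity $\cos^m\theta=\mathbb E\cos(Y\theta)$ gives $z^m=\mathbb E\,T_{|Y|}(z)$. By Hoeffding's inequality, $u^l$ is within $2e^{-J/(4M)}$ on $[-1,1]$ of the polynomial

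$$u^r\,\mathbb E\big[T_{|Y|}(u^q)\,\mathbf 1_{|Y|\le J}\big].$$

This polynomial has degree less than $\kappa$. By the Chebyshev recurrence, the absolute values of its coefficients sum to at most $3^J\le\kappa^{1.1}$. Integrating against $\mu$ gives

$$|h_l-h_l^*|\lesssim\kappa^{1.1}\kappa^{-2}+e^{-J/(4M)}\lesssim\kappa^{-1/(4M)}.\qquad∎$$

## Appendix E: Proof of Theorem 4 (Necessity of Width)

We use the notation of Appendix B.1, and write $\bar u_j$ for the initial $u_j$.

**The target.** The matrix $(\psi_l(\bar u_j))_{l<d,\,j\in[d]}$ is invertible, so $\bar h$ is realized by weights $\bar{\mathbf w}$ at the points $\bar u_j$. Each map

$$\varphi_j(z):=w_j^+(0)e^z-w_j^-(0)e^{-z}$$

is an increasing bijection of $\mathbb R$. Define $\bar{\mathbf z}$ by $\bar w_j=\varphi_j(\bar z_j)$.

Let $\mathcal Z$ be the space of vectors $(Y(\bar u_j))_j$ with $Y$ in the span of $\mathcal S$. Suppose two weight vectors $\mathbf w,\mathbf w'$ fit $\mathcal S$ and have corresponding $\mathbf z,\mathbf z'\in\mathcal Z$. Then $\sum_j(z_j-z_j')(w_j-w_j')=0$, so they coincide by monotonicity. The weight vectors that fit $\mathcal S$ form an affine space of dimension at least $d-\kappa>0$. After an arbitrarily small change of $\bar{\mathbf w}$ within this space, we may therefore assume $\bar{\mathbf z}\notin\mathcal Z$.

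**The poison.** Choose $P\in\mathcal P_{2d+d^*}$ with

$$P(\bar u_j)=\bar z_j,\qquad P'(\bar u_j)=0\quad\text{for all }j,\qquad\langle P,\nu^*\rangle=\sum\nolimits_j\bar w_j\bar z_j .$$

Hermite interpolation gives the first two conditions. The third is met by adding a multiple of $\prod_j(u-\bar u_j)^2\prod_{s\ge2}(u-u_s^*)$, whose integral against $\nu^*$ is nonzero.

The poison is $\zeta P$ for a large $\zeta$. Let $\bar\Theta$ be the parameter point with the initial $A$ and with $b_j\pm c_j=(b_j(0)\pm c_j(0))e^{\pm\bar z_j/2}$. It has weights $\bar{\mathbf w}$, and fits both $\mathcal S$ and the poison.

**Approach to $\bar\Theta$.** Consider gradient flow on $\langle P,\nu^*-\nu\rangle^2$ alone. By (4) and (5), its solution keeps $A$ constant and has $z_j(t)=s(t)\bar z_j$, where

$$s(0)=0,\qquad\dot s=4\sum\nolimits_j\bar z_j\big(\bar w_j-\varphi_j(s\bar z_j)\big).$$

The right side is strictly decreasing in $s$ and vanishes at $s=1$. So this flow converges to $\bar\Theta$.

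Up to a positive factor, the poisoned loss equals this loss plus $\zeta^{-2}$ times a fixed smooth function. By continuous dependence on the vector field, the poisoned flow enters any given neighborhood of $\bar\Theta$ once $\zeta$ is large enough.

**Stability uniformly in $\zeta$.** Let $V$ be the span of $\mathcal S$ and $P$, and let $q:=\dim V$. For a parameter point $\Theta$, define

$$(Y_1,Y_2)_\Theta:=\sum\nolimits_j\Big(\omega_jY_1(u_j)Y_2(u_j)+\tfrac\eta2\chi_jw_j^2\,Y_1'(u_j)Y_2'(u_j)\Big).$$

By (4), $\frac d{dt}\langle Y,\nu_t\rangle=(Y,g_t)_{\Theta(t)}$. No nonzero element of $V$ vanishes at all $\bar u_j$, because $\bar{\mathbf z}\notin\mathcal Z$ and $\kappa<d$. So $(\cdot,\cdot)_{\bar\Theta}$ is an inner product on $V$, and we use it in (7).

In a small ball $\mathcal B$ around $\bar\Theta$, independent of $\zeta$, we then have

$$\dot r_t=-(I+E_t)g_t,\qquad\|E_t\|\le\frac1{16q}.$$

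Consider an interval $[t_0,t_1]$ spent in $\mathcal B$, and let $R$ be the maximum of $\|r_t\|$ on it. Since

$$-\dot\ell=\tfrac12\big(g_t,(I+E_t)g_t\big)\ge\|g_t\|\,\|\Sigma r_t\|,$$

Lemma 1 gives $\int_{t_0}^{t_1}\|g_t\|\,dt\le4qR$. Since $(r_t,g_t)\ge0$, we also have $\frac d{dt}\|r_t\|^2\le R\|g_t\|/(8q)$. Thus $R^2\le\|r_{t_0}\|^2+R^2/2$, that is, $R\le\sqrt2\|r_{t_0}\|$.

In $\mathcal B$, the parameters move at speed at most a constant times $\|g_t\|$. Their path length on $[t_0,t_1]$ is therefore at most a constant times $\|r_{t_0}\|$, with a constant independent of $\zeta$ and $t_1$.

The residual $r$ vanishes at $\bar\Theta$. So a trajectory that comes close enough to $\bar\Theta$ never leaves $\mathcal B$, and converges to a point as near $\bar\Theta$ as desired. Finally, $\ell\le R\|g_t\|/4$ is integrable, so the limiting loss is zero. ∎

## Appendix F: Auxiliary Lemmas

**Lemma 1.** *Let $\Sigma$ be a positive semidefinite operator on a Euclidean space of dimension $q$. Let $r_t$ be a continuously differentiable curve with $\|r_t\|\le R$, and let $\ell_t:=(r_t,\Sigma r_t)$. Suppose $f_t\ge0$ is continuous, vanishes whenever $\Sigma r_t=0$, and satisfies $-\dot\ell_t\ge f_t\|\Sigma r_t\|$. Then $\int f_t\,dt\le4qR$.*

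*Proof.* Let $\lambda_i$ be the positive eigenvalues of $\Sigma$, and suppose $\ell_t=v>0$. Eigenvalues at most $v/(2R^2)$ contribute at most $v/2$ to $\ell_t$, so the others contribute at least $v/2$. If $\lambda$ is the smallest of the others, then $\|\Sigma r_t\|^2\ge\lambda v/2$. Hence

$$\frac1{\|\Sigma r_t\|}\le\xi(v):=\sum\nolimits_i\mathbf 1_{v<2R^2\lambda_i}\sqrt{\frac2{\lambda_iv}} .$$

Each summand integrates over $v>0$ to exactly $4R$, whatever the value of $\lambda_i$. The function $\ell_t$ is non-increasing, and $f_t=0$ when $\ell_t=0$. Therefore

$$\int f_t\,dt\le\int_{\ell_t>0}\xi(\ell_t)(-\dot\ell_t)\,dt\le\int_0^\infty\xi(v)\,dv\le4qR.\qquad∎$$

**Lemma 2.** *Let $P\in\mathcal P_K$ and $\|P\|_2^2:=\frac1\pi\int_0^\pi P(\cos\theta)^2d\theta$. Then:*

- *$\|P\|_2\le\|P\|_\infty\le\sqrt{2K}\|P\|_2$;*
- *$|\frac d{d\theta}P(\cos\theta)|\le K\|P\|_\infty$;*
- *if $|u|\le1+K^{-2}$, then $|P(u)|\le3\|P\|_\infty$ and $|P'(u)|\le3K^2\|P\|_\infty$.*

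*Proof.* The first item follows from the Cauchy–Schwarz inequality in the Chebyshev basis. The second is Bernstein's inequality [3]. The third combines Markov's inequality $\|P'\|_\infty\le K^2\|P\|_\infty$ with Chebyshev's bound $|P(u)|\le T_K(|u|)\|P\|_\infty$ for $|u|\ge1$ [3], since $T_K(1+K^{-2})\le\cosh\sqrt2<3$. ∎

**Lemma 3** (de la Vallée Poussin smoothing). *Let $\mu$ be a signed measure on $[0,\pi]$, and let $k\ge1$ and $J\ge2$ be integers. There is a density $f$, relative to $d\theta/\pi$, whose cosine moments agree with those of $\mu$ up to order $k$, vanish from order $Jk$ on, and are bounded by $\|\mu\|$. It satisfies $\|f\|_1\le\frac{J+1}{J-1}\|\mu\|$ and $\|f\|_\infty\le2Jk\|\mu\|$.*

*Proof.* Let $\mathsf F_q$ be the Fejér kernel with Fourier coefficients $(1-|l|/q)_+$, which is nonnegative with mean one. Convolve the symmetrization of $\mu$ on the circle with $(J\mathsf F_{Jk}-\mathsf F_k)/(J-1)$. The coefficients of this kernel lie in $[0,1]$, equal one for $|l|\le k$, and vanish for $|l|\ge Jk$. ∎

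**Lemma 4** (standard concentration).

*(a) [23, Sections 2.7 and 2.8] Let $\xi,\xi'$ be centered, jointly Gaussian variables with $\operatorname{Var}\xi\cdot\operatorname{Var}\xi'\le v^2$. For $0<t\le1$, the average of $n$ independent copies of $\xi\xi'$ is within $tv$ of its mean with probability at least $1-2e^{-cnt^2}$, where $c>0$ is absolute.*

*(b) [8, Theorem II.13] An $m\times q$ matrix of independent standard Gaussians, with $m\ge q$, has smallest singular value at least $\sqrt m-\sqrt q-t$ with probability at least $1-e^{-t^2/2}$.*
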